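# The Worst-Case Complexity of the Unrestarted Dai–Yuan and Fletcher–Reeves Conjugate Gradient Methods on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the unrestarted Dai–Yuan iteration used in smoothing conjugate gradient methods for nonsmooth complementarity problems. With exact line search it is the Fletcher–Reeves method. On strongly convex functions with Lipschitz gradient and large condition number $\kappa$, we show that this method needs $(1/\varepsilon)^{\Theta(\sqrt\kappa)}$ iterations in the worst case to reach a small relative accuracy $\varepsilon$. In particular, it need not converge linearly. On convex functions with Lipschitz gradient and bounded level sets, its worst-case error after $k$ iterations has order $1/\ln k$. Both lower bounds hold in dimension four. With a Wolfe line search, we prove a polynomial rate on convex functions that is independent of the Lipschitz constant of the gradient. For a small sufficient-decrease parameter $\delta$, the best exponent valid for all Wolfe steps has order $\delta$.

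**Keywords:** conjugate gradient method; worst-case complexity; line search; smoothing method; nonsmooth complementarity problems

## 1. Introduction

Given a locally Lipschitz map $F:R^n\to R^n$, the nonsmooth complementarity problem asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

A smoothing function of $F$ is a map $\tilde F(x,\mu)$ that is continuously differentiable in $x$ for $\mu>0$ and tends to $F(x)$ as $\mu\to0$. Combining it with the Fischer–Burmeister function (see [2,3]) gives the merit function

$$\Psi_\mu(x)=\frac12\sum_{i=1}^n\Big(\sqrt{x_i^2+\tilde F_i(x,\mu)^2+\mu}-x_i-\tilde F_i(x,\mu)\Big)^2.$$

Its limit $\Psi$ as $\mu\to0$ vanishes exactly at the solutions of (1).

Chu, Du and Su [1] minimize $\Psi_\mu$ with the Dai–Yuan direction [4] and an Armijo-type line search [5]. They never restart the direction, and they reduce $\mu$ when the gradient is small. Their proof that each stage ends rests on the divergence of the harmonic series. It therefore gives only an iteration bound that is exponential in the Lipschitz constant of $\nabla\Psi_\mu$, a constant that typically blows up as $\mu\to0$. We ask whether this cost is real and whether the line search can prevent it. We answer both questions for a fixed convex objective $f$.

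**Definition 1.** A differentiable function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It has condition number at most $\kappa$ if it is $L$-smooth and $m$-strongly convex with $L/m\le\kappa$.

With exact line search, the Dai–Yuan method coincides with the Fletcher–Reeves method [6], whose global convergence is classical [7,8]. Powell [9] showed on a planar quadratic that a direction almost orthogonal to the gradient can persist. Nemirovsky and Yudin [10] gave strongly convex examples on which the method is no faster than steepest descent. Das Gupta, Freund, Sun and Taylor [11] obtained a non-asymptotic bound for smooth strongly convex functions, with a contraction factor that tends to one as the iterations proceed. The Polak–Ribière method converges linearly on this class [11,12]. To our knowledge, it was not known whether the Fletcher–Reeves method does so, and no superpolynomial lower bound was known for it on convex functions.

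Write $e_k=f(x_k)-\min f$, and let $R$ bound the distance from the points of the initial level set to a fixed minimizer. We prove the following, where $c$ and $C$ are positive absolute constants.

- **Exact line search, condition number at most $\kappa$.** We always have $e_k\le2e_0(k+1)^{-1/(4\sqrt\kappa)}$. For every large $\kappa$, one function on $R^4$ has $e_k\ge c\,e_0(k+1)^{-C/\sqrt\kappa}$ for all $k$. It can be realized as the merit function of a problem (1).
- **Exact line search, convex and $L$-smooth.** The worst-case value of $e_k$ is $\Theta(LR^2/\ln(k+1))$.
- **Wolfe line search with parameters $\delta<\sigma$, convex and continuously differentiable.** If $G$ bounds the gradient on the level set, then $e_k=O(GR\,k^{-1/\nu})$ for every $\nu>(1+\sigma)/\delta$. No smoothness constant appears. For small $\delta$, no exponent larger than $C\delta$ is valid for all Wolfe steps.

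Prescribing the iterates and then fitting a function to them is a standard way to build counterexamples. See Powell [13] and, recently, [14,15]. Our iterates are a deformation of the spiral in [9], and we fit the function by the convex interpolation method of [16,17]. The relation between conjugate gradient directions and nonsmooth minimization goes back to Wolfe [18].

Section 2 states the method and proves the upper bounds. Section 3 constructs the examples, and Section 4 concludes.

## 2. The Conjugate Gradient Method and its Rate of Convergence

Let $g_k=\nabla f(x_k)$. The Dai–Yuan direction is

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}. \tag{2}$$

For $x_{k+1}=x_k+\alpha_kd_k$ and $0<\delta<1$, the sufficient-decrease condition is

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{3}$$

We consider three line searches.

**(E)** The step $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$.

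**(W)** The step $\alpha_k>0$ satisfies (3) and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$, where $\delta<\sigma<1$.

**(A)** The step $\alpha_k$ is the largest of $1,\eta,\eta^2,\dots$ satisfying (3) and $g_{k+1}^Td_{k+1}\le-\sigma_1\|g_{k+1}\|^2$, where $0<\eta<1$ and $0<\sigma_1\le1$. This is the rule of [1,5]. We use it only for strictly convex $f$.

**Algorithm 1: Unrestarted Dai–Yuan Method**

(S.0) Choose $x_0$ and a line search. Put $d_0=-g_0$ and $k=0$.

(S.1) If $g_k=0$, stop.

(S.2) Find $\alpha_k$, put $x_{k+1}=x_k+\alpha_kd_k$, and compute $d_{k+1}$ from (2).

(S.3) Increase $k$ by one and return to (S.1).

**Assumption 1.** The function $f$ is convex and continuously differentiable, with a minimizer $x^*$. On the level set $\{x:f(x)\le f(x_0)\}$ we have $\|x-x^*\|\le R$ and $\|\nabla f(x)\|\le G$.

We only consider indices with $g_k\ne0$, since otherwise $e_k=0$. Put $p_{-1}=0$ and

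$$p_k=\frac{d_k}{g_k^Td_k},\qquad t_k=-\alpha_kg_k^Td_k,\qquad s_k=g_k^Tp_{k-1},\qquad \gamma_k=\frac{1-s_k}{\|g_k\|^2},\qquad S_k=\sum_{j=0}^k\gamma_j.$$

Then $g_k^Tp_k=1$ and $x_{k+1}=x_k-t_kp_k$. Condition (3) reads $e_k-e_{k+1}\ge\delta t_k$. We have $s_k=0$ under (E), $s_k\le\sigma$ under (W), and $s_k<1$ under (A) by strict convexity.

**Lemma 1.** Under each line search, $g_k^Td_k=-1/\gamma_k<0$ and

$$p_k=p_{k-1}+\gamma_kg_k,\qquad \|p_k\|^2=\|p_{k-1}\|^2+(1+s_k)\gamma_k. \tag{4}$$

**Proof** The case $k=0$ is immediate. For $k\ge1$, Equation (2) gives $\beta_kd_{k-1}=-p_{k-1}/\gamma_k$. Hence $d_k=-(p_{k-1}+\gamma_kg_k)/\gamma_k$. Multiplying by $g_k^T$ gives $g_k^Td_k=-1/\gamma_k$, and the first identity in (4) follows. Taking squared norms gives the second. ∎

Under (E) we have $\beta_k=\|g_k\|^2/\|g_{k-1}\|^2$, which is the Fletcher–Reeves formula.

The usual analysis bounds $\|p_k\|$ in terms of the number of iterations. The next lemma bounds $S_k$, and hence $\|p_k\|$, in terms of the current error.

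**Lemma 2.** Let Assumption 1 hold. Suppose that all steps satisfy $e_j-e_{j+1}\ge\delta t_j$ and $s_j\le\sigma$, where $0\le\sigma\le1$ and $\nu_0:=(1+\sigma)/\delta\ge2$. Then for every $\nu>\nu_0$,

$$S_k\le\Lambda\,\frac{R^2}{e_0^2}\Big(\frac{e_0}{e_k}\Big)^{\nu},\qquad \Lambda=\frac{(\nu-1)^3}{2(\nu-2)(\nu_0-1)(\nu-\nu_0)}. \tag{5}$$

For $\nu=2\nu_0-1$ we have $\Lambda\le4$.

**Proof** By (4), $\|p_j\|^2\le(1+\sigma)S_j$. Let $q_j=p_j^T(x_j-x^*)$. Convexity gives $q_0\ge\gamma_0e_0$ and

$$q_j-q_{j-1}=\gamma_jg_j^T(x_j-x^*)-t_{j-1}\|p_{j-1}\|^2\ge\gamma_je_j-\nu_0(e_{j-1}-e_j)S_{j-1}.$$

Put $W_k=\sum_{j<k}(e_j-e_{j+1})S_j$. Summation by parts gives $\sum_{j\le k}\gamma_je_j=S_ke_k+W_k$. Therefore, for any $\theta>0$,

$$S_ke_k-(\nu_0-1)W_k\le q_k\le R\sqrt{2S_k}\le\theta S_ke_k+\frac{R^2}{2\theta e_k}.$$

Take $\theta=(\nu-\nu_0)/(\nu-1)$ and $D=R^2/\big(2\theta(1-\theta)(\nu-2)\big)$. We obtain

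$$S_ke_k\le(\nu-1)W_k+(\nu-2)D/e_k. \tag{6}$$

Let $V_k=W_k+D/e_k$ and $\rho=e_k/e_{k+1}\ge1$. By (6),

$$V_{k+1}-V_k=(1-\rho^{-1})S_ke_k+(\rho-1)D/e_k\le(\rho-1)(\nu-1)V_k.$$

Bernoulli's inequality gives $V_{k+1}\le\rho^{\nu-1}V_k$, so $V_k\le(D/e_0)(e_0/e_k)^{\nu-1}$. Equation (6) also gives $S_ke_k\le(\nu-1)V_k$, and (5) follows. For $\nu=2\nu_0-1$ we have $\Lambda=4(\nu_0-1)/(2\nu_0-3)\le4$. ∎

**Theorem 1.** Let Assumption 1 hold, let $f$ be $L$-smooth, and use (E).

(i) If $f$ has condition number at most $\kappa$, then $e_k\le2e_0(k+1)^{-1/(4\sqrt\kappa)}$.

(ii) For all $k\ge1$, $e_k\le2LR^2/\ln(k+1)$.

**Proof** Here $\|p_k\|^2=S_k=\sum_{j\le k}\|g_j\|^{-2}$. Since $f(x_k-tp_k)\le f(x_k)-t+Lt^2S_k/2$,

$$e_k-e_{k+1}\ge\frac1{2LS_k}. \tag{7}$$

(i) Take $L$ and $m$ as in Definition 1. Strong convexity and $g_{k+1}^Tp_k=0$ give $e_k-e_{k+1}\ge mt_k^2S_k/2$. The geometric mean of this bound and (7) gives

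$$e_k-e_{k+1}\ge\frac{t_k}{2\sqrt\kappa}.$$

Apply Lemma 2 with $\sigma=0$, $\nu_0=2\sqrt\kappa$, $\nu=4\sqrt\kappa-1$ and $R^2=2e_0/m$. As $\|g_j\|^2\le2Le_0$,

$$k+1\le2Le_0S_k\le16\kappa\,(e_0/e_k)^{4\sqrt\kappa}.$$

The claim follows because $(16\kappa)^{1/(4\sqrt\kappa)}\le2$ for $\kappa\ge1$.

(ii) This part is the classical argument of [7] in quantitative form. For $j\le k$ we have $\|g_j\|\ge e_j/R\ge e_k/R$, so $S_k\le(k+1)R^2/e_k^2$. By (7),

$$\frac1{e_{k+1}}-\frac1{e_k}\ge\frac{e_k-e_{k+1}}{e_k^2}\ge\frac1{2LR^2(k+1)}.$$

Summing proves the bound. ∎

**Theorem 2.** Let Assumption 1 hold, and let $\Lambda$ be as in (5).

(i) Under (W), for every $\nu>\nu_0=(1+\sigma)/\delta$,

$$e_k\le GR\Big(\frac{\Lambda}{(1-\sigma)(k+1)}\Big)^{1/\nu}.$$

(ii) Under (A), suppose that $f$ is strictly convex and $L$-smooth, and put $\omega=\min\{1,\eta(1-\delta)/(2L)\}$. For every $\nu>\nu_0=2/\delta$,

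$$e_k\le e_0\Big(1+\frac{\delta\omega e_0}{\Lambda R^2}\,k\Big)^{-1/(\nu-1)}.$$

**Proof** (i) We have $S_k\ge(k+1)(1-\sigma)/G^2$. Insert this in (5), and use $e_0\le GR$ and $\nu>2$.

(ii) Consider a trial point $x_k-tp_k$ with $0<t\le(1-\delta)/(L\|p_k\|^2)$. By smoothness, it satisfies (3) and $s_{k+1}\ge1-Lt\|p_k\|^2\ge0$. Lemma 1 then gives

$$g_{k+1}^Td_{k+1}=-\frac{\|g_{k+1}\|^2}{1-s_{k+1}}\le-\|g_{k+1}\|^2,$$

so the trial is accepted. The first trial $\alpha=1$ corresponds to $t=1/\gamma_k$. Since $\gamma_k\le S_k$ and $\|p_k\|^2\le2S_k$, it follows that $t_k\ge\omega/S_k$.

Put $y_k=e_k/e_0$. By (3) and Lemma 2 with $\sigma=1$,

$$y_{k+1}^{1-\nu}-y_k^{1-\nu}\ge(y_k-y_{k+1})y_k^{-\nu}\ge\frac{\delta\omega e_0}{\Lambda R^2}.$$

Summing completes the proof. ∎

Theorem 2(i) does not contain $L$. For convex smoothed objectives with common bounds $G$ and $R$, it therefore bounds the number of iterations independently of $\mu$. As $\delta$ and $\sigma$ approach one, the exponent approaches $1/2$, the optimal dimension-free exponent for Lipschitz convex minimization [10]. The bound does not count evaluations inside the line search.

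## 3. Worst-Case Examples

**Theorem 3.** There are absolute constants $c,C,\kappa_0,\delta_0>0$ such that the following statements hold for Algorithm 1 with line search (E) in $R^4$.

(i) For every $\kappa\ge\kappa_0$, there are a function with condition number at most $\kappa$ and a starting point such that

$$e_k\ge c\,e_0(k+1)^{-C/\sqrt\kappa}>0\qquad\text{for all }k.$$

(ii) For all $L,R>0$ and $N\ge1$, there are an $L$-smooth function and a starting point that satisfy Assumption 1 with this $R$ and have $e_N\ge cLR^2/\ln(N+1)$.

(iii) For every $0<\delta\le\delta_0$, there are a strongly convex function with Lipschitz gradient and a starting point that satisfy Assumption 1 with $G,R\le C$, such that every exact step satisfies (3) and $e_k\ge c(k+1)^{-C\delta}$ for all $k$.

The steps in (iii) satisfy (W) for every $\sigma\in(\delta,1)$, and they satisfy both acceptance inequalities of (A). We do not claim that the backtracking in (A) selects them.

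The iterates will move along almost level chords of a family of ellipsoids. On each chord the function drops quickly and is then almost flat. This is compatible with convexity if different turns of the trajectory stay apart, which we arrange by rotating at two incommensurable frequencies.

Given triples $(x_k,g_k,f_k)$, write

$$B_{ij}=f_i-f_j-g_j^T(x_i-x_j).$$

We obtain the gradients from the polygon of iterates. Let $u_k$ be the unit vector along $x_k-x_{k+1}$, and suppose that $0<u_k^Tu_{k-1}<1$. Given $P_0>0$, put $p_{-1}=0$ and

$$P_k=\frac{P_{k-1}}{u_k^Tu_{k-1}}\ \ (k\ge1),\qquad p_k=P_ku_k,\qquad g_k=\frac{p_k-p_{k-1}}{\|p_k-p_{k-1}\|^2}. \tag{8}$$

Then

$$g_k^Tp_{k-1}=0,\qquad p_k=p_{k-1}+\frac{g_k}{\|g_k\|^2},\qquad x_{k+1}=x_k-t_kp_k\ \text{ with }t_k>0. \tag{9}$$

If a strictly convex function has gradient $g_k$ at each $x_k$, then (9) and Lemma 1 show that the $x_k$ are its iterates under (E).

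Identify $R^4$ with $\mathbb C^2$, keeping the real inner product, and write $\mathrm i=\sqrt{-1}$. For $0\le b\le1$, put

$$U_\varphi=\mathrm{diag}(e^{\mathrm i\varphi},e^{\mathrm i\sqrt2\varphi}),\qquad A=\mathrm{diag}(1,2),\qquad z=(1,b),\qquad w=(\mathrm i,\mathrm i\sqrt2\,b),$$

and $T(h,a)=(\cos h)^aU_h$. The vector $w$ is orthogonal to $z$ and $Az$, and

$$U_\varphi z=z+\varphi w-\tfrac12\varphi^2Az+O(|\varphi|^3),$$

$$\|w\|^2=z^TAz=1+2b^2,\qquad \|Az\|^2=w^TAw=1+4b^2.$$

**Lemma 3.** Let $a,a',b\in[0,1]$, and let $h,h'>0$ be smaller than a suitable absolute constant. Let $u$ and $u'$ be the unit vectors along $z-T(h,a)z$ and $T(h',a')^{-1}z-z$. Put $Q=u/(u^Tu')-u'$. Then, for an absolute constant $C$,

$$\Big\|Q-\frac{\tan h}{\|w\|}Az\Big\|\le C\big((1-a+b)h^2+|h-h'|+h|a-a'|\big).$$

**Proof** We have

$$\frac{z-T(h,a)z}{h}=-w+\frac h2(Az+az)+O(h^2),$$

$$\frac{T(h',a')^{-1}z-z}{h'}=-w-\frac{h'}2(Az-a'z)+O(h'^2).$$

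Both quotients, and hence $Q$, extend smoothly in all variables to $h=0$ and $h'=0$. Replacing $h'$ by $h$ changes $Q$ by $O(|h-h'|)$. Replacing $a'$ by $a$ then changes it by $O(h|a-a'|)$, because $u'$ is independent of $a'$ when $h'=0$.

Now let $h'=h$ and $a'=a$. The expansions show that $Q-(\tan h)Az/\|w\|=O(h^2)$. This difference therefore equals $h^2D(h,a,b)$ for a smooth map $D$. For $a=1$ and $b=0$, all the vectors lie in the first complex plane, and

$$u=-\mathrm ie^{\mathrm ih},\qquad u'=-\mathrm i,\qquad Q=\tan h. \tag{10}$$

Thus $D(h,1,0)=0$, and so $\|D(h,a,b)\|\le C(1-a+b)$. ∎

**Lemma 4.** There are absolute constants $c,C>0$ with the following property. For every $0<\lambda\le1/2$, there are triples $(x_k,g_k,f_k)\in R^4\times R^4\times R$, $k\ge0$, that satisfy (9), are bounded by $C$, tend to zero, and obey

$$\|g_i-g_j\|\le C\|x_i-x_j\|,\qquad B_{ij}\ge c\lambda\|x_i-x_j\|^2, \tag{11}$$

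$$f_k\ge c(k+1)^{-C\lambda}. \tag{12}$$

**Proof** We choose, in this order, a small number $\bar h$, a finite starting polygon, a small number $b$, and a large number $K$. None of them depends on $\lambda$. In Steps 2 and 3, and in the $O(\cdot)$ terms of Step 4, the constants are also independent of these choices.

*Step 1. The starting polygon.* Fix $2>\varepsilon_0>\varepsilon_1>\dots>1$. Define

$$\bar P_k^2=\sum_{j\le k}\varepsilon_j^{-2},\qquad h_k=\arctan\frac1{\bar P_{k-1}\varepsilon_k}\quad(k\ge1).$$

Then $\bar P_k=\bar P_{k-1}/\cos h_k$ and $h_k\to0$. Choose $k_0\ge1$ with $h_{k_0}\le\bar h$, and keep these $h_k$ only for $k\le k_0$.

In the first complex plane, define $y_k=\rho_ke^{\mathrm i\varphi_k}$ for $1\le k\le k_0+1$ by

$$\varphi_1=0,\qquad \varphi_{k+1}=\varphi_k+h_k,\qquad \rho_{k+1}=\rho_k\cos h_k,\qquad \rho_{k_0}=\varepsilon_{k_0}.$$

Put $y_0=y_1-\mathrm i\tau$, where $\tau>0$. The edge directions are $u_k=-\mathrm ie^{\mathrm i\varphi_{k+1}}$. By the computation (10), rule (8) with $P_0=\bar P_0$ gives the gradients

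$$\bar g_0=-\mathrm i\varepsilon_0,\qquad \bar g_k=\varepsilon_ke^{\mathrm i\varphi_k}\quad(1\le k\le k_0).$$

Moreover,

$$\tan h_{k_0}=1/(\bar P_{k_0}\rho_{k_0+1}). \tag{13}$$

Choose a continuous, strictly increasing function $\varepsilon(r)$ with $\varepsilon(r)=r$ on $[0,\rho_{k_0}]$ and $\varepsilon(\rho_k)=\varepsilon_k$ for $1\le k\le k_0$. The function $\Phi(x)=\int_0^{\|x\|}\varepsilon(r)\,dr$ is strictly convex on $R^4$, and $\nabla\Phi(y_k)=\bar g_k$ for these $k$. Set

$$f_k=\Phi(y_k)\quad(1\le k\le k_0),\qquad f_0=\tau(\varepsilon_0+\varepsilon_1)/2.$$

Compare $(y_0,\bar g_0,f_0)$ with any triple $(y,\nabla\Phi(y),\Phi(y))$ with $\|y\|\le\rho_1$. In either order, the quantity $B$ is at least $\tau(\varepsilon_0-\varepsilon_1)/2$ minus a constant independent of $\tau$ and $y$. Fix $\tau$ so that it is positive.

Let $\mathcal K=\{(y,y,\|y\|^2/2):y\in R^4,\ \|y\|\le\rho_{k_0+1}\}$. Consider two distinct triples $(y_k,\bar g_k,f_k)$ with $k\le k_0$, or one such triple and a member of $\mathcal K$. Their points are distinct. By strict convexity and the choice of $\tau$, their quantity $B$ is positive in either order. Compactness gives $\zeta>0$ such that these distances and quantities remain at least $\zeta$ when every triple is moved by at most $\zeta$.

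*Step 2. The infinite part.* Take $K\ge\max\{1/b,1/h_{k_0}\}$. Put $x_k=y_k$ for $k<k_0$ and $x_{k_0}=\rho_{k_0}U_{\varphi_{k_0}}z$. For $k\ge k_0$, define

$$a_k=\min\{1-b,\ \lambda+Kh_k\},\qquad x_{k+1}=T(h_k,a_k)x_k.$$

Thus $x_k=r_kU_{\varphi_k}z$, with $r_{k+1}=r_k(\cos h_k)^{a_k}$ and $\varphi_{k+1}=\varphi_k+h_k$. Define $P_k$ and $g_k$ by (8). For $k>k_0$, put

$$h_k=\arctan\frac{\|w\|}{\|Az\|^2P_{k-1}r_k},\qquad f_k=\tfrac12x_k^TAx_k. \tag{14}$$

Since $P_{k_0}$ is proportional to $P_0$, we can choose $P_0$ so that $h_{k_0+1}=h_{k_0}$. Note that $a_{k_0}=a_{k_0+1}=1-b$. By (13), as $b\to0$ we have $P_0\to\bar P_0$, and the triples with $k\le k_0$ tend to those of Step 1.

Write $\theta_k=1-a_k\ge b$ and $E_k=g_k-Ax_k$. We claim that, if $\bar h$ and $b$ are below suitable absolute constants, then for all $k>k_0$,

$$\|E_k\|\le C_1\theta_kr_kh_k,\qquad \tfrac14\theta_kh_k^3\le h_k-h_{k+1}\le\theta_kh_k^3. \tag{15}$$

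We use the induction hypothesis

$$h_{k-1}\le\bar h,\qquad 0\le h_{k-1}-h_k\le\theta_kh_k^2,\qquad 0\le a_{k-1}-a_k\le\theta_kh_k, \tag{16}$$

which holds for $k=k_0+1$. Given (16), Lemma 3 yields

$$p_k-p_{k-1}=P_{k-1}U_{\varphi_k}Q,\qquad Q=\frac{\tan h_k}{\|w\|}\big(Az+O(\theta_kh_k)\big).$$

In particular $Q\ne0$, so (8) is well defined. Equations (8) and (14) give

$$g_k=r_kU_{\varphi_k}\big(Az+O(\theta_kh_k)\big),$$

which is the first part of (15).

Next, $P_k^2=P_{k-1}^2(1+\|Q\|^2)$ and $\|Q\|^2=\tan^2h_k\,(1+O(b^2+\theta_kh_k))$. Using (14) and $b\le\theta_k$, we get

$$\ln\frac{\tan^2h_{k+1}}{\tan^2h_k}=a_k\ln(1+\tan^2h_k)-\ln(1+\|Q\|^2)=-\theta_kh_k^2\big(1+O(b+h_k)\big).$$

Hence $h_k-h_{k+1}=\frac12\theta_kh_k^3(1+O(b+h_k))$, which proves the second part of (15).

It follows that $\theta_{k+1}\ge\theta_k$ and $h_k-h_{k+1}\le\theta_{k+1}h_{k+1}^2$. If $a_{k+1}\ne a_k$, then $Kh_{k+1}\le1$, and so

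$$0\le a_k-a_{k+1}\le K(h_k-h_{k+1})\le\theta_{k+1}h_{k+1}.$$

This gives (16) for $k+1$.

*Step 3. Separation of the iterates.* Let $k_0<j<i$ and $\psi=\varphi_i-\varphi_j\ge h_j$. The first complex coordinate gives

$$\|x_i-x_j\|\ge r_j\sin\psi\ge r_j\psi/2\qquad(\psi\le1). \tag{17}$$

Now let $\psi\ge1$. For every real $\xi$, the triangle inequality gives $|r_j-r_ie^{\mathrm i\xi}|\ge\frac12r_j|1-e^{\mathrm i\xi}|$. Let $2\pi q$ and $2\pi q'$ be the multiples of $2\pi$ nearest to $\psi$ and $\sqrt2\psi$, and let $d$ be the larger of the two distances. If $q=0$, then $d\ge1$. Otherwise,

$$\frac{(1+\sqrt2)d}{2\pi}\ge|\sqrt2q-q'|\ge\frac1{\sqrt2q+q'}\ge\frac c\psi.$$

Therefore

$$\|x_i-x_j\|\ge c\,r_jb/\psi. \tag{18}$$

The radii give a second bound. By (15), $1/h_{l+1}-1/h_l\le2h_l$. So every $l\ge j$ with $\varphi_l-\varphi_j\le1/h_j$ satisfies

$$h_l\ge h_j/3,\qquad a_l\ge\tfrac13\min\{1,Kh_j\}.$$

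The sum of $h_l$ over such indices $l<i$ is at least $\min\{\psi,1/h_j\}$. Since $\ln(r_l/r_{l+1})\ge a_lh_l^2/2$,

$$\|x_i-x_j\|\ge r_j-r_i\ge c\,r_j\min\{1,Kh_j\}\min\{1,h_j\psi\}. \tag{19}$$

If $h_j\psi\le1$, take the geometric mean of (18) and (19). Otherwise use (19) and $bh_j\le\min\{1,Kh_j\}$. In both cases,

$$\|x_i-x_j\|\ge c\,r_j\sqrt{bh_j\min\{1,Kh_j\}}\qquad(\psi\ge1). \tag{20}$$

Finally, for all $i>j>k_0$,

$$\|x_i-x_j\|\ge c\,r_jh_j. \tag{21}$$

For $\psi\le1$ this follows from (17). For $\psi\ge1$ it follows from (19) if $Kh_j\ge1$, and from (20) and $bK\ge1$ otherwise.

*Step 4. Proof of (11).* For $k>k_0$, either $\theta_k=b$ or $h_k\le1/K\le b$. Thus $\|E_k\|\le C_1br_k$. For small $b$, all triples with $k>k_0$ therefore lie within $\zeta$ of $\mathcal K$, and the earlier triples lie within $\zeta$ of those in Step 1. As all the triples are bounded, Step 1 proves (11) whenever $\min\{i,j\}\le k_0$.

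Let $i,j>k_0$ be distinct, in either order, and put $v=x_i-x_j$. The sequences $r_k$ and $h_k$ decrease. So (15) and (21) give $\|g_i-g_j\|\le C\|v\|$. Also,

$$B_{ij}=\tfrac12v^TAv-E_j^Tv. \tag{22}$$

Hence $B_{ij}\ge\|v\|^2/4$ whenever $\|v\|\ge4\|E_j\|$.

If $\theta_j=b$, this condition follows from (15) and (21) for small $b$. Fix such a $b$, also satisfying the earlier requirements.

Suppose that $\theta_j>b$. Then $Kh_j\le1$ and $j\ge k_0+2$. Put $\psi=\varphi_i-\varphi_j$, which may now have either sign.

- If $|\psi|\ge1$, then (20), applied at the smaller index, gives $\|v\|\ge c\sqrt{bK}\,r_jh_j$. This is at least $4\|E_j\|$ for large $K$.
- If $8C_1h_j\le|\psi|\le1$, then (17) gives $\|v\|\ge4\|E_j\|$.

It remains to treat $|\psi|\le8C_1h_j$. Rotate and scale so that $x_j=z$, and write $h=h_j$ and $\chi=w^TAw$. Then $v=\psi w+O(h^2)$ and $E_j=O(h)$. By (22),

$$B_{ij}=\tfrac12\chi\psi^2-\psi E_j^Tw+O(h^3). \tag{23}$$

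This expansion also holds for $i=j-1$, where $\psi=-h+O(h^3)$. For that index, (9) gives $g_j^Tv=0$, and so

$$B_{j-1,j}=f_{j-1}-f_j=\tfrac12(z^TAz)\,a_{j-1}h^2\big(1+O(h^2)\big). \tag{24}$$

Since $a_{j-1}\ge\lambda$, this proves (11) for $i=j-1$.

Comparing (23) with (24), we find

$$E_j^Tw=-\tfrac12\vartheta\chi h+O(h^2),\qquad \vartheta=1-a_{j-1}\frac{z^TAz}{\chi}\in[0,1].$$

For $i\ne j-1$ we have $\psi\ge h$ or $\psi\le-2h$. Consequently,

$$B_{ij}=\tfrac12\chi\,\psi(\psi+\vartheta h)+O(h^3)\ge\tfrac14\chi\psi^2-O(h^3)\ge\tfrac18\|v\|^2$$

for large $K$, because $h\le1/K$. Fix such a $K$. This completes the proof of (11).

*Step 5. The rate.* The numbers $k_0$, $b$ and $K$ are now absolute constants. By (15),

$$b/2\le h_{k+1}^{-2}-h_k^{-2}\le3.$$

Thus $c/k\le h_k^2\le C/k$ for $k>k_0$. Moreover,

$$\tfrac12\lambda h_k^2\le\ln(r_k/r_{k+1})\le\lambda h_k^2+Kh_k^3.$$

The left inequality gives $r_k\to0$, so the triples tend to zero. Since $\sum h_k^3\le C$, the right inequality gives $r_k\ge ck^{-C\lambda}$. Finally, $f_k\ge r_k^2/2$ for $k>k_0$, and $f_0,\dots,f_{k_0}$ are fixed positive numbers. This proves (12). ∎

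**Proof of Theorem 3.** Take the triples and constants of Lemma 4, with $c\le C$. We interpolate them by conjugation, as in [16]. Put

$$m=c\lambda,\qquad L'=4C^2/m,\qquad \hat g_k=g_k-mx_k,\qquad \hat f_k=f_k-\tfrac m2\|x_k\|^2.$$

By (11),

$$\hat f_i-\hat f_j-\hat g_j^T(x_i-x_j)\ge\frac m2\|x_i-x_j\|^2\ge\frac{\|\hat g_i-\hat g_j\|^2}{2L'}. \tag{25}$$

Choose a closed ball about the origin, with radius an absolute constant, that contains all $\hat g_k$. Define

$$H(y)=\sup_i\Big\{x_i^Ty-\hat f_i+\frac{\|y-\hat g_i\|^2}{2L'}\Big\}$$

on this ball, and $H=+\infty$ outside it. The function $H$ is proper, closed and $1/L'$-strongly convex. Its conjugate $H^*$ is therefore convex and $L'$-smooth, with gradients in the ball.

We have $H(y)\ge x_j^Ty-\hat f_j$ for all $y$. By (25), equality holds at $y=\hat g_j$. Hence $H^*(x_j)=\hat f_j$ and $\nabla H^*(x_j)=\hat g_j$. Letting $j\to\infty$ shows that $H^*$ has minimum value $0$ at the origin. Now set

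$$f(x)=H^*(x)+\tfrac m2\|x\|^2+\big(\max\{0,\|x\|-C\}\big)^2.$$

This function interpolates all the triples and has minimum value $0$ at the origin. It is $m$-strongly convex and $(L'+m+2)$-smooth. Its last term ensures that Assumption 1 holds with absolute constants $R$ and $G$. By (9), its iterates under (E) are the $x_k$, so $e_k=f_k$ satisfies (12).

(i) The condition number is at most $C_2/\lambda^2$ for an absolute constant $C_2$. Take $\kappa_0=4C_2$ and $\lambda=\sqrt{C_2/\kappa}$.

(ii) Take $\lambda=1/(2+\ln(N+1))$. Then $e_N$ is bounded below by a positive absolute constant, while the smoothness constant is $O(\ln(N+1))$. Rescaling $x$ and $f$ gives the prescribed $L$ and $R$, and it preserves the iteration under (E).

(iii) By (9) and (11),

$$e_k-e_{k+1}=B_{k,k+1}\ge c\lambda\|x_k-x_{k+1}\|^2,$$

$$t_k=(g_k-g_{k+1})^T(x_k-x_{k+1})\le C\|x_k-x_{k+1}\|^2.$$

Thus (3) holds if $\lambda=C\delta/c$. This choice is admissible for $\delta\le\delta_0=c/(2C)$. ∎

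These examples also occur in the setting of [1].

**Corollary 1.** For every $\kappa\ge\kappa_0$, there are a locally Lipschitz map $F:R^4\to R^4$, a smoothing function $\tilde F$ and a starting point with the following properties. Problem (1) has a unique solution, $\Psi$ has condition number at most $\kappa$, and $\Psi_\mu=\Psi+\mu$. For any updates of $\mu$, the unrestarted smoothing Dai–Yuan iteration with exact line search satisfies

$$\Psi(x_k)\ge c\,\Psi(x_0)(k+1)^{-C/\sqrt\kappa}>0\qquad\text{for all }k.$$

**Proof** Translate and scale the function of Theorem 3(i) so that $f(\bar x)=0$ and $f(x)\ge2\|x-\bar x\|^2$, where $\bar x=(1,1,1,1)^T$. For $\mu\ge0$, with subscripts $i$ now denoting coordinates, put

$$\varrho_\mu(x)=\sqrt{\frac{f(x)+\mu}2},\qquad \tilde F_i(x,\mu)=\frac{x_i^2+\mu-(x_i+\varrho_\mu(x))^2}{2(x_i+\varrho_\mu(x))},\qquad F=\tilde F(\cdot,0).$$

The denominators are at least $2$, since $\varrho_\mu(x)\ge\|x-\bar x\|$. The inequality $\|\nabla f\|^2\le2Lf$ shows that $\varrho_0$ is Lipschitz. Thus $F$ is locally Lipschitz and $\tilde F$ is a smoothing function of it. Direct substitution gives

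$$\sqrt{x_i^2+\tilde F_i^2+\mu}-x_i-\tilde F_i=\varrho_\mu.$$

Hence $\Psi_\mu=2\varrho_\mu^2=f+\mu$. Its gradient does not depend on $\mu$, so Theorem 3(i) applies. ∎

## 4. Conclusions

With exact line search and no restarts, the Fletcher–Reeves and Dai–Yuan methods have worst-case iteration count $(1/\varepsilon)^{\Theta(\sqrt\kappa)}$ for large $\kappa$ and small $\varepsilon$. Steepest descent needs only $O(\kappa\ln(1/\varepsilon))$ iterations on the same class. The logarithmic rate produced by the classical convergence proof is attained on convex functions in four variables. Imposing sufficient decrease gives a polynomial rate, and with Wolfe steps the bound is independent of the smoothness constant.

Our upper bounds require convexity, which Fischer–Burmeister merit functions need not have. Our examples have Lipschitz gradients, but we do not claim that they are twice differentiable. We leave open the worst case in dimensions two and three, and a matching lower bound for the particular backtracking rule (A).
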